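\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,latexsym}
\usepackage[margin=2.7cm]{geometry}

\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\Inv}{{\sf Inv}}
\newcommand{\Reach}{{\sf Reach}}
\newcommand{\Path}{{\sf Path}}
\newcommand{\QED}{\hspace*{\fill}$\Box$\medskip}
\newcommand{\Proof}{\noindent{\em Proof:} }

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{\bf Non-Convex Functional Bounds in Bounded-Rate\\ Linear Hybrid Automata: A Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In parametric linear hybrid automata, mode invariants may have lower and upper bounds which are unknown functions of time, provided these are convex and concave, respectively. We determine for which modes this assumption can be dropped. We consider modes in which the rates range over a bounded polytope, $m$ linear forms have arbitrary continuous lower and upper bounds, and flows are defined by difference quotients. For such a mode, either $O(m^2)$ instances of the invariant always suffice to refute the existence of a flow, or no first-order formula over the real field and the bounds defines the flow relation, even for piecewise linear bounds. A decidable geometric condition separates the two cases. If the forms determine the state, the same condition holds exactly when every quantifier-free property has a weakest first-order constraint under which flows preserve it. The condition already fails for two water tanks in series with adjustable valves.
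\end{abstract}

\section{Introduction}

Sofronie-Stokkermans \cite{source} studies linear hybrid automata \cite{AHH} whose mode invariants are conjunctions of constraints
\[ g_j(t) \leq a_j(x) \leq f_j(t), \qquad j = 1, \dots, m. \]
Here the $a_j$ are linear forms in the continuous variables and the $g_j, f_j$ are functional parameters. Her method generates constraints on the parameters under which a given formula is an invariant. Its first step replaces the requirement that the mode invariant holds throughout a flow by the two instances at the endpoints, as in \cite{DIS}. This loses nothing, because the $g_j$ are assumed to be convex and the $f_j$ concave. The assumption is retained in the recent account \cite{SM}. It excludes, for instance, a minimum water level which follows a daily cycle.

We ask for which modes the assumption can be dropped. For arbitrary bounds the instances cannot be fixed in advance, but one may hope that a bounded number of suitably chosen instances is always enough. Failing that, one may hope for some other first-order description of the flows in terms of the $g_j$ and $f_j$.

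We answer both questions for modes with a bounded polytope of rates and continuous two-sided bounds, where flows are given by the difference quotient axioms of \cite{source} and formulae are interpreted over the real numbers. We define a decidable class of {\em shallow} modes and prove the following.
\begin{itemize}
\item In a shallow mode, $4(m+2)^2$ instances are enough, and the quadratic order is optimal. The flow relation is defined by a universal formula.
\item In every other mode, no first-order formula defines the flow relation, even if the bounds are piecewise linear.
\item If the forms $a_j$ determine the state, then the mode is shallow if and only if every quantifier-free formula has a weakest constraint under which it is invariant under flows.
\end{itemize}
Roughly speaking, in a shallow mode the bounded quantities are driven by independent resources. Each resource is shared among consumers, and bounds are placed on single consumers and on at most one group of consumers per resource.

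Some special cases are classical. For one variable, and hence for boxes with bounds on the coordinates, two instances suffice by the finiteness principle for Lipschitz selections of intervals (cf.\ \cite{Shv}). A simplex with bounds on its coordinates is covered by Horn's criterion for preemptive scheduling on one machine \cite{Horn}, which is an ingredient of our proof. Fefferman and Shvartsman \cite{FS} prove a finiteness principle for Lipschitz selections of convex sets over arbitrary metric spaces. It enlarges the Lipschitz constant, that is, the set of rates, by a constant factor, so it does not describe the flow relation exactly. On the negative side, Omladi\v{c} and Stopar \cite{OS} show that conditions on single rectangles do not guarantee the existence of a copula between two bounds; their problem is related to our case of nested forms. We derive undefinability by a reduction from parity, a standard method for constraint databases \cite{GS,BDLW,BB}. We know of no earlier classification of the polytopes and forms for which an exact finiteness principle or a first-order definition exists.

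\smallskip
\noindent{\bf Structure of the paper.} Section~\ref{sec-prelim} contains the definitions and the main theorem. We treat shallow modes in Section~\ref{sec-pos} and all other modes in Section~\ref{sec-neg}. Section~\ref{sec-cons} gives the consequences for constraint synthesis and the lower bound on the number of instances. Section~\ref{sec-concl} concludes.

\subsection{Idea}

\begin{example}\label{ex-one}
{\em The level of a tank changes at a rate in $[-1,1]$ and has to stay between $g(t)$ and $f(t)$. This is possible on a time interval iff $g(t) - f(t') \leq |t - t'|$ for all $t, t'$ in the interval. However often the bounds oscillate, two instances witness any failure.}
\end{example}

\begin{example}\label{ex-series}
{\em Two tanks are connected in series: $\dot{L}_1 = 1 - o_1$ and $\dot{L}_2 = o_1 - o_2$, where the valves $o_1, o_2 \in [0,1]$ can be adjusted at any time. Both levels have functional bounds. Suppose the bounds force $L_2$ to follow a zigzag with $N$ teeth of height $\delta$. Each ascent takes at least $\delta$ units of water from the first tank, so the highest possible final value of $L_1$ drops by $N\delta$. A formula for the flow relation could therefore count the teeth. First-order logic over the real field cannot do this.}
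\end{example}

\begin{example}\label{ex-pump}
{\em A pump of fixed capacity is shared among several tanks: $\dot{L}_i = u_i - {\sf out}_i$, where $u_i \geq 0$, $\sum_i u_i = 1$ and the ${\sf out}_i$ are constants. Every level has functional bounds. We will see that boundedly many instances suffice, and that this remains true if the total content of one group of tanks is bounded as well. It fails once two groups are bounded which split the tanks in different ways, each with at least two tanks on either side.}
\end{example}

\section{Modes with functional bounds}\label{sec-prelim}

\subsection{Flows and instances}

A {\em mode} $M = (F; a_1, \dots, a_m)$ consists of a non-empty bounded polytope $F \subseteq \R^n$ and linear forms $a_1, \dots, a_m$ on $\R^n$, with $m \geq 1$. Statements about algorithms assume that these data are rational. The invariant of $M$ is
\[ \Inv(t,x) := \bigwedge_{j=1}^m g_j(t) \leq a_j(x) \leq f_j(t). \]
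An {\em interpretation} $B$ assigns continuous functions $\R \to \R$ to the symbols $g_j, f_j$, with $g_j \leq f_j$. It is {\em piecewise linear} if each function has finitely many linear pieces. Formulae are first-order formulae over the ordered field $\R$ and the parameters. They may contain real constants and are always evaluated in $\R$.

An {\em $F$-path} on $[t_0,t_1]$ is a map $x$ with
\[ x(t') - x(t) \in (t'-t)F \qquad \text{for all } t_0 \leq t \leq t' \leq t_1 . \]
A {\em flow} is an $F$-path with $t_0 \geq 0$ which satisfies $\Inv(t,x(t))$ for all $t \in [t_0,t_1]$. This is the axiomatization ${\sf Flow}_q$ in \cite[Section~5.1]{source}, which we take as the definition; thus flows are Lipschitz, and may have corners. We write $\Reach_B(t_0,x_0,t_1,x_1)$ if under $B$ some flow leads from $x(t_0) = x_0$ to $x(t_1) = x_1$. Throughout, $L := \max_j \max_{v \in F} |a_j(v)|$, so $a_j(x(t))$ is $L$-Lipschitz along every $F$-path.

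An {\em instance} is a condition $a_j(x(t)) \geq b$ (lower instance) or $a_j(x(t)) \leq b$ (upper instance), for fixed real numbers $t$ and $b$.

\begin{definition}
$M$ has the {\em $k$-instance property} if the following holds for all endpoints $(t_0,x_0)$, $(t_1,x_1)$ and every set $G$ of instances with times in $[t_0,t_1]$. If each subset of $G$ with at most $k$ elements is satisfied by an $F$-path with these endpoints, then so is $G$.
\end{definition}

By the Arzel\`a--Ascoli theorem the $F$-paths with given endpoints form a compact set. Instances are closed conditions, so it is enough to check the property for finite $G$. We also use the formula
\begin{align*}
\Reach^k(t_0,x_0,t_1,x_1) := {} & 0 \leq t_0 \leq t_1 \wedge \forall s_1 \dots s_k \Big( t_0 \leq s_1 \leq \dots \leq s_k \leq t_1 \rightarrow \\
& \exists y_1 \dots y_k \Big( \bigwedge_{i=1}^k \Inv(s_i,y_i) \wedge \bigwedge_{i=0}^k y_{i+1} - y_i \in (s_{i+1} - s_i) F \Big) \Big),
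\end{align*}
where $(s_0,y_0) = (t_0,x_0)$ and $(s_{k+1},y_{k+1}) = (t_1,x_1)$. The $y_i$ do not occur below a parameter. They can therefore be eliminated over $\R$, after renaming the terms $g_j(s_i), f_j(s_i)$ as in the symbol elimination method of \cite{source}. So we regard $\Reach^k$ as a universal formula.

\subsection{Shallow modes and the main theorem}

For $J \subseteq \{1, \dots, m\}$ let $\pi_J = (a_j)_{j \in J}$, and let $\pi = (a_1, \dots, a_m)$. The {\em fibre} over $u \in \pi_J F$ is $F_J(u) = \{ v \in F \mid \pi_J v = u \}$. We say that $\pi_J$ has {\em affine fibres} if
\[ F_J(\lambda u + (1-\lambda) u') = \lambda F_J(u) + (1-\lambda) F_J(u') \qquad (u, u' \in \pi_J F,\ 0 \leq \lambda \leq 1). \]
Compact convex sets are determined by their support functions. So this holds iff, for every linear form $\omega$, the concave piecewise linear function
\[ \psi_{J,\omega}(u) = \max \{ \omega(v) \mid v \in F_J(u) \} \]
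is affine on $\pi_J F$. If $a_j$ is not constant on $F$, its two {\em sides} are the set of vertices of $F$ at which it is minimal and the set of those at which it is maximal.

\begin{definition}
$M$ is {\em shallow} if
\begin{itemize}
\item[(S1)] $\pi_J$ has affine fibres for every $J \subseteq \{1, \dots, m\}$, and
\item[(S2)] there is no chain $S_1 \subsetneq S_2 \subsetneq S_3 \subsetneq S_4$ of sides of forms of $M$.
\end{itemize}
\end{definition}

Shallowness is decidable, since (S1) is a sentence about the real field and (S2) is a finite test.

\begin{theorem}\label{thm-main}
The following are equivalent for every mode $M$ with $m$ forms:
\begin{itemize}
\item[(1)] $M$ is shallow.
\item[(2)] $M$ has the $k$-instance property for $k = 4(m+2)^2$.
\item[(3)] $M$ has the $k$-instance property for some $k$.
\item[(4)] For some $k$, the formula $\Reach^k$ defines $\Reach_B$ under every interpretation $B$.
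\item[(5)] Some first-order formula defines $\Reach_B$ under every piecewise linear interpretation $B$.
\end{itemize}
\end{theorem}

The implications (2)$\Rightarrow$(3) and (4)$\Rightarrow$(5) are trivial. For (3)$\Rightarrow$(4), with the same $k$, note that $\Reach_B$ implies $\Reach^k$. Conversely, if $\Reach^k$ holds, then linear interpolation between the $y_i$ shows that any $k$ instances of $\Inv$ can be satisfied, so all of them can. We prove (1)$\Rightarrow$(2) in Section~\ref{sec-pos} and (5)$\Rightarrow$(1) in Section~\ref{sec-neg}.

\subsection{Parity over the real field}

We need the following known result, in which $2^{\Z} = \{ 2^i \mid i \in \Z \}$.

\begin{theorem}[\cite{BB,GH}]\label{thm-parity}
No first-order sentence over $(\R,+,\cdot,<,2^{\Z})$, with real constants and an additional unary predicate $E$, holds for a finite set $E \subseteq \R$ exactly when $|E|$ is even.
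\end{theorem}

Indeed, this structure does not have the independence property \cite[Section~6]{GH}, naming constants preserves this, and over such structures parity is not expressible \cite{BB} (see also \cite[Corollary~1]{BH}). Without $2^{\Z}$ the result is due to \cite{BDLW}.

A {\em subdivision} is a finite set $E = \{ 0 = d_0 < \dots < d_N = 1 \}$; we put $N(E) = N$.

\begin{lemma}\label{lem-count}
No formula $\chi(c)$ in the language of Theorem~\ref{thm-parity} defines the number $N(E)$ for every subdivision $E$.
\end{lemma}
\Proof Map $\R$ onto $(0,1)$ by a semialgebraic bijection and add the points $0$ and $1$. In this way $\chi$ would define the cardinality of an arbitrary finite set $E \subseteq \R$. But $|E|$ is even iff there is an $r$ such that $E \cap (-\infty,r)$ and $E \cap [r,\infty)$ have the same cardinality. \QED

\section{Finite instantiation in shallow modes}\label{sec-pos}

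We first show that the forms of a shallow mode see only a product of simplices. We then treat one simplex, and finally lift paths back to $F$.

\subsection{The structure of shallow modes}

\begin{lemma}\label{lem-faces}
If $\pi_J$ has affine fibres, it maps faces of $F$ onto faces of $\pi_J F$.
\end{lemma}
\Proof Let $v$ lie in a face $H$, and let $\pi_J v = \lambda u + (1-\lambda) u'$ with $u, u' \in \pi_J F$ and $0 < \lambda < 1$. Then $v = \lambda w + (1-\lambda) w'$ with $w \in F_J(u)$ and $w' \in F_J(u')$. Since $H$ is a face, $w, w' \in H$. Hence $u, u' \in \pi_J H$. \QED

Assume (S1). Taking $J = \{j\}$, we see that the two sides of a non-constant form $a_j$ partition the vertices of $F$. For a side $S$ of $a_j$, let $\ell_S$ be the function $\alpha + \beta a_j$ which is $1$ on $S$ and $0$ on all other vertices. Two forms {\em cross} if each side of one meets each side of the other. If $a_i$ and $a_j$ cross, then $\pi_{\{i,j\}} F$ is a rectangle.

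\begin{lemma}\label{lem-structure}
Let $M$ be shallow. The forms which are not constant on $F$ can be partitioned into classes $C$ with the following properties.
\begin{itemize}
\item[(a)] Up to constant coordinates, $\pi F$ is the product of the polytopes $\pi_C F$.
\item[(b)] Each $\pi_C F$ is a simplex. Its vertex set has a partition into non-empty sets $U_1, U_2$ such that every form in $C$ is, on $F$, an affine function either of one barycentric coordinate or of the sum of the barycentric coordinates in $U_1$.
\end{itemize}
\end{lemma}
\Proof We claim that non-crossing is an equivalence relation; the classes will be its equivalence classes. Only transitivity needs proof. Suppose that $a_i$ and $a_j$ cross and that $a_l$ crosses neither. Then a side $S$ of $a_i$ and a side $S'$ of $a_j$ are each contained in a side of $a_l$. Since $S \cap S' \neq \emptyset$, this is the same side $R$. By (S1), the maximum of $1 - \ell_R$ on the fibres of $\pi_{\{i,j\}}$ is an affine function on the rectangle. The fibres over three of the corners are faces with all vertices in $S \cup S'$. So this function vanishes at three corners, hence everywhere. This is impossible, as $a_l$ is not constant on $F$.

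(a) Two crossing forms cannot both vary along an edge of $F$: the edge would be mapped onto a diagonal of the rectangle, contrary to Lemma~\ref{lem-faces}. So along each edge at most one $\pi_C$ varies. For each class let $\omega_C$ be a linear combination of the forms in $C$, and let the vertex $v$ maximize $\sum_C \omega_C$. Along each edge leaving $v$ at most one summand varies, so no summand increases. Hence $v$ maximizes every $\omega_C$. This shows that $\pi F$ and the product have the same support function.

(b) Let $U$ be the image under $\pi_C$ of the vertex set of $F$. Each form in $C$ splits $U$ into two sides. No two of these splits cross, and any two points of $U$ are separated by one of them. Call a split {\em large} if both of its sides have at least two points.

Every side $S$ with at least two points properly contains another side. Indeed, a split which separates two points of $S$ does not cross $S$, so one of its sides lies inside $S$. Now suppose that there are two different large splits. They have sides $S \subsetneq S'$. Choose sides $T \subsetneq S$ and $T' \subsetneq U \setminus S'$. Then $T \subsetneq S \subsetneq S' \subsetneq U \setminus T'$, contrary to (S2).

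Let $\{U_1,U_2\}$ be the large split if there is one, and any of the splits otherwise. Every other split has a singleton side. So all points of $U_1$ but at most one form singleton sides, and the same holds for $U_2$. The indicator function of a side is affine on $U$. By subtraction from the indicator of $U_1$ or $U_2$, the indicator of every point of $U$ is affine. Hence $U$ is affinely independent, and (b) follows. \QED

\subsection{One simplex}

\begin{lemma}\label{lem-simplex}
Let $U$ be the disjoint union of non-empty sets $U_1$ and $U_2$, let $r = |U|$, and let $\Delta = \{ v \in \R^U \mid v \geq 0,\ \sum_i v_i = 1 \}$. The mode with polytope $\Delta$ and forms $x_i$ $(i \in U)$ and $s = \sum_{i \in U_1} x_i$ has the $k$-instance property for $k = 4r(r+1) + 2$.
\end{lemma}
\Proof After a translation, the endpoints are $x(0) = 0$ and $x(T) = z$; the case $T = 0$ is trivial. In this proof a {\em path} is a $\Delta$-path with these endpoints. Its coordinates are non-decreasing and have sum $t$. Let $G$ be finite, and suppose that every subset with at most $k$ elements is satisfiable. We add to $G$ the lower and upper instances which fix all forms at the times $0$ and $T$. Every path satisfies them, so the hypothesis is preserved. Let $\Theta$ be the set of times in $G$.

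For $t \in \Theta$, let $\gamma_i(t)$ be the largest bound in a lower instance for $x_i$ at a time $\leq t$. Let $\varphi_i(t)$ be the smallest bound in an upper instance for $x_i$ at a time $\geq t$. Both functions are non-decreasing, and $\gamma_i \leq \varphi_i$ since any two instances are satisfiable. Both equal $0$ at time $0$ and $z_i$ at time $T$. For $p \leq q$ in $\Theta$ and $\nu \in \{1,2\}$ put
\[ D_\nu(p,q) = \sum_{i \in U_\nu} \max(\gamma_i(q) - \varphi_i(p), 0). \]
Let $A_\nu(p,q)$ be the set of $i \in U_\nu$ with a positive summand; it is monotone in the interval $[p,q]$. Define
\[ w(p,q) = D_1(p,q), \qquad w(q,p) = D_2(p,q) - (q-p) \qquad (p \leq q). \]
Both definitions give $w(p,p) = 0$. For all $p, q \in \Theta$, the inequality
\begin{equation}\label{eq-diff}
s(q) - s(p) \geq w(p,q)
\end{equation}
follows, for paths, from at most $2|U_1|$ instances in $G$ if $p \leq q$, and from at most $2|U_2|$ if $p > q$. In particular,
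\begin{equation}\label{eq-two}
w(p,q) + w(q,p) \leq 0 .
\end{equation}

\noindent{\bf Step 1:} {\em It suffices to find $s : \Theta \to \R$ which satisfies (\ref{eq-diff}) and the instances for $s$.}

This is Horn's criterion \cite{Horn}; we include the argument. Give each slot $[\theta,\theta']$ between consecutive points of $\Theta$ the capacity $s(\theta') - s(\theta) \geq 0$. For $i \in U_1$, cut $[0,z_i]$ into pieces at all values of $\gamma_i$ and $\varphi_i$. The {\em window} of a piece $[\alpha,\beta]$, $\alpha < \beta$, starts at the last $p$ with $\varphi_i(p) \leq \alpha$ and ends at the first $q$ with $\gamma_i(q) \geq \beta$. Here $p < q$, because $\gamma_i \leq \varphi_i$ and both are non-decreasing.

For any $p \leq q$, the pieces of $i$ with window inside $[p,q]$ lie in $[\varphi_i(p), \gamma_i(q)]$. So all pieces with window inside $[p,q]$ have total length at most $D_1(p,q)$, which is at most the capacity of $[p,q]$. A union of windows is a disjoint union of intervals. Hence the total length of any set of pieces is at most the capacity of the union of their windows. By the supply--demand theorem \cite{Gale}, every piece can be distributed over the slots of its window without exceeding any capacity. The total length is $s(T) - s(0)$, so every slot is filled.

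Let $x_i(t)$ be the amount of the pieces of $i$ placed before time $t \in \Theta$. A piece with $\beta \leq \gamma_i(t)$ is placed entirely before $t$, and a piece with $\alpha \geq \varphi_i(t)$ entirely after $t$. Hence $\gamma_i \leq x_i \leq \varphi_i$, and $\sum_{i \in U_1} x_i = s$. The same argument applies to $U_2$, with $t - s(t)$ in place of $s(t)$. Linear interpolation gives a path which satisfies $G$.

\smallskip
\noindent{\bf Step 2:} {\em For $p' \leq p \leq q \leq q'$ we have
\begin{equation}\label{eq-exchange}
D_\nu(p',q) + D_\nu(p,q') \leq D_\nu(p',q') + D_\nu(p,q),
\end{equation}
with equality if $A_\nu(p,q) = A_\nu(p',q')$.}

For a single summand, (\ref{eq-exchange}) reads $(X+\alpha)^+ + (X+\beta)^+ \leq (X+\alpha+\beta)^+ + X^+$ with $\alpha, \beta \geq 0$. This holds by convexity, with equality if $X > 0$ or $X + \alpha + \beta \leq 0$. The length $q - p$ satisfies (\ref{eq-exchange}) with equality, so the statement carries over to $w$ in both directions.

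\smallskip
\noindent{\bf Step 3:} {\em Let $p_0, \dots, p_N \in \Theta$ be a walk with weight $W = \sum_i w(p_{i-1},p_i)$. Then, for paths, $s(p_N) - s(p_0) \geq W$ follows from at most $4r(r+1)$ instances in $G$.}

Among the walks with the same ends and weight at least $W$, take one with the fewest steps. No step has length $0$. Forward and backward steps alternate, since by (\ref{eq-exchange}) with $p = q$ two consecutive steps in the same direction could be merged. Consider three consecutive steps $p \to q \to p' \to q'$. If
\[ w(p,q) + w(p',q') \leq w(p,q') + w(p',q), \]
then by (\ref{eq-two}) they could be replaced by the single step $p \to q'$. By Step 2 this inequality holds in each of the following situations, which therefore do not occur:
\begin{itemize}
\item[(i)] the middle step is at most as long as each of the other two;
\item[(ii)] the intervals of the first and the third step are nested and have the same set $A_\nu$, where $\nu = 1$ for forward steps and $\nu = 2$ for backward steps.
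\end{itemize}
By (i), the walk consists of a part in which the step lengths strictly increase, followed by a part in which they strictly decrease. Within either part, the intervals of the steps in one direction form a monotone chain. By (ii), their sets $A_\nu$ form a strictly monotone chain. So each part has at most $|U_1| + 1$ forward and $|U_2| + 1$ backward steps. Adding up (\ref{eq-diff}) along the walk uses at most $\sum_\nu 4 |U_\nu| (|U_\nu| + 1) \leq 4r(r+1)$ instances.\footnote{The removal of short middle steps, which leaves an expanding and a contracting spiral, is the reduction familiar from rainflow counting in fatigue analysis.}

\smallskip
\noindent{\bf Step 4:} {\em Construction of $s$.}

Let $s(p) \geq b$ and $s(q) \leq b'$ be instances in $G$, and let $W$ be the weight of a walk from $p$ to $q$, possibly without steps. By Step 3 and the hypothesis on $G$, we have $b + W \leq b'$. For the same reason closed walks have weight at most $0$. So for $q \in \Theta$ we can define $s(q)$ as the maximum of $b + W$ over all lower instances $s(p) \geq b$ and all walks from $p$ to $q$. This function satisfies (\ref{eq-diff}) and all instances for $s$. \QED

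\subsection{The general case}

\noindent{\em Proof of Theorem~\ref{thm-main}, (1)$\Rightarrow$(2):} Let $M$ be shallow, and fix endpoints $(t_0,x_0)$, $(t_1,x_1)$; we may assume $t_0 < t_1$. Let $G$ be finite, and suppose that every subset with at most $4(m+2)^2$ elements is satisfiable. Instances for forms which are constant on $F$ then hold on every $F$-path with these endpoints.

Let $C$ be a class from Lemma~\ref{lem-structure} and let $U$ be the vertex set of $\pi_C F$, so $r = |U| \leq m+1$. The $\pi_C F$-paths $y$ starting at $\pi_C x_0$ correspond bijectively to the $\Delta$-paths $\xi$ starting at $0$, through $y(t) = \pi_C x_0 + \sum_{u \in U} \xi_u(t)\, u$. By Lemma~\ref{lem-structure}(b), instances for forms in $C$ become instances for the forms of Lemma~\ref{lem-simplex}. Since $4r(r+1) + 2 \leq 4(m+2)^2$, some $\pi_C F$-path from $\pi_C x_0$ to $\pi_C x_1$ satisfies all instances in $G$ for these forms. By Lemma~\ref{lem-structure}(a), these paths combine to a $\pi F$-path $y$ from $\pi x_0$ to $\pi x_1$ which satisfies $G$.

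The times in $G$ cut $[t_0,t_1]$ into intervals. Let $\lambda_i$ be their relative lengths and $u_i \in \pi F$ the average velocities of $y$ on them. The vector $(x_1 - x_0)/(t_1 - t_0)$ lies in $F$, in the fibre of $\pi$ over $\sum_i \lambda_i u_i$. By (S1) it equals $\sum_i \lambda_i v_i$ for some $v_i \in F$ with $\pi v_i = u_i$. The path from $x_0$ with velocity $v_i$ on the $i$-th interval ends in $x_1$ and satisfies $G$. \QED

\section{Modes which are not shallow}\label{sec-neg}

We show that every mode which is not shallow can count, as in Example~\ref{ex-series}. The instances must be described without counting, so the count has to accumulate in a quantity which they do not prescribe.

\begin{lemma}\label{lem-gadget}
Suppose that $M$ is not shallow. Then there are $v, e \in \R^n$ and, for every subdivision $E$ and every $\delta > 0$, a finite set $G(E,\delta)$ of equations $a_j(x(t)) = b$ with $t \in [0,1]$, such that:
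\begin{itemize}
\item[(a)] one formula over the real field defines the set of these triples $(j,t,b)$ from $E$ and $\delta$;
\item[(b)] if an $F$-path on $[0,1]$ from $0$ to $v + c\delta e$ satisfies $G(E,\delta)$, then $c \geq N(E)$;
\item[(c)] for $c = N(E)$ such a path exists if $\delta$ is sufficiently small.
\end{itemize}
\end{lemma}

We prove this in two cases. Let $E = \{ d_0 < \dots < d_N \}$.

\subsection{Case 1: Some fibres are not affine}

Suppose that $\psi = \psi_{J,\omega}$ is not affine. Then its restriction to some segment has an interior breakpoint $u$. Choose a vector $w$ along the segment such that $\psi$ is affine on $[u-w,u]$ and on $[u,u+w]$. Choose $v, v_+, v_- \in F$ which maximize $\omega$ on the fibres over $u$, $u+w$, $u-w$, and put $e = v_+ + v_- - 2v$. Since $\psi$ is concave and $u$ is a breakpoint, $\omega(e) < 0$. Let $G(E,\delta)$ consist of the equations
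\begin{align*}
\pi_J x(t) &= t u && \text{for } t \in E, \\
\pi_J x(t) &= t u + \delta w && \text{for the midpoints } t \text{ of the intervals } [d_i,d_{i+1}].
\end{align*}
Property (a) is clear. On a half of $[d_i,d_{i+1}]$, of length $\tau$, the value of $\pi_J x$ changes by $\tau u \pm \delta w$. So $\omega(x)$ increases by at most
\[ \tau\, \psi(u \pm (\delta/\tau) w) \leq \tau\, \omega(v) + \delta\, \omega(v_\pm - v). \]
Here equality holds if $\delta \leq \tau$; otherwise the inequality follows from concavity. Summing over all halves gives $\omega(x(1)) \leq \omega(v) + N \delta\, \omega(e)$, which proves (b). For (c), let $\delta$ be at most the smallest $\tau$. On each half, move with velocity $v$ for time $\tau - \delta$ and with velocity $v_\pm$ for time $\delta$. \QED

\subsection{Case 2: Four sides are nested}

Suppose that (S1) holds and that $S_1 \subsetneq S_2 \subsetneq S_3 \subsetneq S_4$ are sides. Let $S_0 = \emptyset$, let $S_5$ be the set of all vertices, and choose $v_l \in S_l \setminus S_{l-1}$ for $l = 1, \dots, 5$. Write $\ell_{S_l} = \alpha_l + \beta_l a_{j_l}$. For an $F$-path with $x(0) = 0$ put
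\[ y_0 = 0, \qquad y_l(t) = \alpha_l t + \beta_l a_{j_l}(x(t)) \quad (1 \leq l \leq 4), \qquad y_5(t) = t, \]
and $z_l = y_l - y_{l-1}$. Since $0 \leq \ell_{S_1} \leq \dots \leq \ell_{S_4} \leq 1$ on $F$, all $z_l$ are non-decreasing. Conversely, any non-decreasing functions $z_1, \dots, z_5$ which vanish at $0$ and have sum $t$ arise in this way, from the $F$-path $\sum_l z_l v_l$. Prescribing $y_l(t)$ amounts to prescribing $a_{j_l}(x(t))$. Put
\[ v = \tfrac14 v_1 + \tfrac14 v_3 + \tfrac12 v_5, \qquad e = v_2 - v_3 + v_4 - v_5 . \]
For $0 \leq i < N$ let $d = d_i$ and $\tau = (d_{i+1} - d_i)/4$. We include the following equations in $G(E,\delta)$:
\[
\begin{array}{l|ll}
\text{time} & \multicolumn{2}{l}{\text{equations}} \\ \hline
d & y_1 = d/4, & y_3 = d/2 \\
d + \tau & y_2 = d/4 + \tau/2, \quad & y_4 = d/2 + \tau/2 \\
d + 2\tau & y_2 = d/4 + \tau/2, & y_4 = d/2 + 3\tau/2 \\
d + 3\tau & y_1 = d/4 + \tau, & y_3 = d/2 + 2\tau - \delta
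\end{array}
\]
They involve only $\delta$ and two consecutive points of $E$, so (a) holds.

By these equations, $z_2 + z_3 = y_3 - y_1$ grows by $\tau - \delta$ on $[d, d+3\tau]$, while $z_3 + z_4 = y_4 - y_2$ grows by $\tau$ on the subinterval $[d+\tau, d+2\tau]$. So $z_4$ grows by at least $\delta$ there, and $z_4(1) \geq N\delta$. The endpoint $x(1) = v + c\delta e$ gives $z_4(1) = c\delta$. This proves (b).

For (c), let $N\delta \leq \tau/2$ for every $i$. On the four quarters of $[d_i,d_{i+1}]$, let $z_1, \dots, z_4$ grow linearly by the following amounts, and let $z_5$ take up the remaining time:
\[
\begin{array}{l|cccc}
\text{quarter} & z_1 & z_2 & z_3 & z_4 \\ \hline
1 & \tau/2 - i\delta & 0 & 0 & 0 \\
2 & 0 & 0 & \tau - \delta & \delta \\
3 & \tau/2 + i\delta & 0 & 0 & 0 \\
4 & 0 & \delta & 0 & 0
\end{array}
\]
The entries are non-negative and every row has sum at most $\tau$. By induction,
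\[ (z_1,z_2,z_3,z_4)(d_i) = (d_i/4,\ i\delta,\ d_i/4 - i\delta,\ i\delta). \]
Substitution shows that the terms $i\delta$ cancel in all eight equations and that the equations hold. The path ends in $v + N\delta e$. This completes the proof of Lemma~\ref{lem-gadget}. \QED

\subsection{From instances to bounds}\label{sec-bounds}

\noindent{\em Proof of Theorem~\ref{thm-main}, (5)$\Rightarrow$(1):} Suppose that $M$ is not shallow. Let $\Path(E,\delta,c)$ state that some $F$-path on $[0,1]$ from $0$ to $z = v + c\delta e$ satisfies $G(E,\delta)$. By Lemma~\ref{lem-gadget},
\[ N(E) = \min \{ c \mid \exists \delta > 0 \ \Path(E,\delta,c) \}. \]
So by Lemma~\ref{lem-count}:
\begin{equation}\label{eq-nopath}
\text{no formula in the language of Theorem~\ref{thm-parity} defines } \Path .
\end{equation}
Let $G^+$ consist of $G(E,\delta)$ and the equations $a_j(x(0)) = 0$ and $a_j(x(1)) = a_j(z)$ for all $j$. Define
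\begin{equation}\label{eq-bounds}
g_j(t) = \max_{(j,\theta,b) \in G^+} \big( b - L|t - \theta| \big), \qquad
f_j(t) = \min_{(j,\theta,b) \in G^+} \big( b + L|t - \theta| \big).
\end{equation}
These functions are piecewise linear and $L$-Lipschitz, and fixed formulae define them from $E$, $\delta$ and $c$. An $F$-path on $[0,1]$ satisfies $G^+$ iff it satisfies these bounds at all times. If such a path exists, then the prescribed values of each form are $L$-Lipschitz in $\theta$, so $g_j \leq f_j$ on $\R$. Hence $\Path(E,\delta,c)$ holds iff $g_j \leq f_j$ for all $j$ and $\Reach_B(0,0,1,z)$ holds for the interpretation $B$ given by (\ref{eq-bounds}). Substituting (\ref{eq-bounds}) into a formula as in (5) would therefore contradict (\ref{eq-nopath}). \QED

\begin{remark}\label{rem-normal}
{\em The proof of (1)$\Rightarrow$(2) used only the conclusions of Lemma~\ref{lem-structure} and the fact that $\pi$ has affine fibres. By Theorem~\ref{thm-main}, these conditions together characterize shallow modes. The condition on $\pi$ is automatic if $\pi$ is injective.}
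\end{remark}

\begin{example}
{\em A mode with constant rates is shallow for any choice of forms. A box with bounds on its coordinates is shallow. In Example~\ref{ex-series}, $\dot{L}_2$ takes the three values $-1, 0, 1$ on the vertices, so (S1) fails by Lemma~\ref{lem-faces}. In Example~\ref{ex-pump}, the mode with at most one group is shallow by Remark~\ref{rem-normal}. Suppose that the mode with two groups were shallow. The forms $L_i$ cross no other form, so all forms would lie in one class. This class would have two different large splits, which the proof of Lemma~\ref{lem-structure} excludes.}
\end{example}

\section{Consequences for constraint synthesis}\label{sec-cons}

\subsection{Weakest constraints}

Let $P$ be a property of interpretations of the parameters. Following \cite{source}, a sentence $\overline{\Gamma}$ is a {\em weakest constraint} for $P$ if, for every sentence $\Gamma$, all interpretations satisfying $\Gamma$ have property $P$ iff all of them satisfy $\overline{\Gamma}$. A sentence equivalent to $P$ is a weakest constraint. Conversely, a weakest constraint agrees with $P$ on every interpretation which is the only one to satisfy some sentence. This applies, for instance, to piecewise linear interpretations.

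A formula $\Phi(t,x)$ is {\em invariant under flows} if every flow which starts in a state satisfying $\Phi$ ends in such a state. The {\em projected mode} $M^\circ$ has state space $\pi(\R^n)$, polytope $\pi F$, and the $m$ coordinates as forms. If the forms determine the state, that is, if $\pi$ is injective, then $M^\circ$ is $M$ in other coordinates.

\begin{theorem}\label{thm-weakest}
Let $M$ be a mode.
\begin{itemize}
\item[(a)] If $M$ is shallow, then for every quantifier-free $\Phi(t,x)$, possibly containing parameters, we can construct a $\forall\exists$-sentence which holds exactly when $\Phi$ is invariant under flows.
\item[(b)] Let $z$ be a vector of constant parameters. The safety property ``no flow leads from $x(0) = 0$ to $x(1) = z$'' has a weakest constraint iff $M$ is shallow.
\item[(c)] If $M^\circ$ is shallow, then every quantifier-free $\Phi(t,\pi x)$ has a weakest constraint for invariance under flows. Otherwise the linear inequality $a_1(x) \leq -(L+1)\,t$ has none.
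\end{itemize}
\end{theorem}
\Proof Let $k = 4(m+2)^2$.

(a) By Theorem~\ref{thm-main} we can take
\[ \forall t_0, x_0, t_1, x_1 \big( \Phi(t_0,x_0) \wedge \Reach^k(t_0,x_0,t_1,x_1) \rightarrow \Phi(t_1,x_1) \big). \]

(b) If $M$ is shallow, take $\neg \Reach^k(0,0,1,z)$. Otherwise, the negation of a weakest constraint would define $\Reach_B(0,0,1,z)$ for all piecewise linear $B$ and all $z$. This was ruled out in Section~\ref{sec-bounds}.

(c) Every $\pi F$-path in $\pi(\R^n)$ is the image of an $F$-path: lift its piecewise linear interpolants from a fixed starting point and apply the Arzel\`a--Ascoli theorem. So a formula $\Phi(t,\pi x)$ is invariant in $M$ iff it is invariant in $M^\circ$. The first claim now follows from (a).

For the second claim we may assume that $\pi$ is injective and $M$ is not shallow. Consider $E, \delta, c$ for which the functions (\ref{eq-bounds}) satisfy $g_j \leq f_j$, and let $z = v + c\delta e$. Then $g_j(0) = f_j(0) = 0$ and $g_j(1) = f_j(1) = a_j(z)$. We let scaled copies of these bounds accumulate at time $0$. Put $\tilde{f}_j(t) = 0$ for $t \leq 0$ and
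\[ \tilde{f}_j(\lambda(1+\theta)) = \lambda \big( a_j(z) + f_j(\theta) \big) \qquad (\lambda \in 2^{\Z},\ 0 \leq \theta \leq 1), \]
and define $\tilde{g}_j$ in the same way. The copies agree at the points of $2^{\Z}$, and the resulting functions are $L$-Lipschitz. They form an interpretation $\tilde{B}$ which fixed formulae define from $E$, $\delta$, $c$ and $2^{\Z}$. Moreover, $\tilde{B}$ is determined by a sentence without $2^{\Z}$: the sentence lists the linear pieces on $[1,2]$, and says that the functions vanish for $t \leq 0$ and double when $t$ is doubled.

Let $\Phi$ be $a_1(x) \leq -(L+1)\,t$. Under $\tilde{B}$, a state with $t \geq 0$ which satisfies $\Inv$ has $|a_1(x)| \leq Lt$, so it satisfies $\Phi$ iff $t = 0$. Hence $\Phi$ fails to be invariant iff there is a flow on $[0,T]$ for some $T > 0$. We claim that this is equivalent to $\Path(E,\delta,c)$.

Since $\pi$ is injective, such a flow has $x(\lambda) = \lambda z$ for all $\lambda \in 2^{\Z}$ with $\lambda \leq T$. If $2\lambda \leq T$, then $\theta \mapsto x(\lambda(1+\theta))/\lambda - z$ is an $F$-path from $0$ to $z$ which satisfies $G(E,\delta)$. Conversely, given such a path $\xi$, put $x(0) = 0$ and $x(\lambda(1+\theta)) = \lambda(z + \xi(\theta))$. Since $F$ is closed and convex, this is a flow on $[0,1]$.

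Thus, for a weakest constraint $\overline{\Gamma}$, the statement $\Path(E,\delta,c)$ would hold iff $g_j \leq f_j$ for all $j$ and $\tilde{B}$ does not satisfy $\overline{\Gamma}$. This contradicts (\ref{eq-nopath}). \QED

\noindent{\bf Comment.} Suppose that all modes of an automaton are shallow and that its initial conditions, guards and jumps are first-order. Using $\Reach^k$ for each flow gives weakest constraints for inductive invariance, and for safety on runs of a fixed length, of any first-order property.

\begin{example}
{\em The sentence in Theorem~\ref{thm-weakest}(a) cannot in general be universal, unlike the constraints generated in \cite{source}. Take one variable with $\dot{x} = 0$ and $g(t) \leq x \leq f(t)$, and let $\Phi$ be $t \leq 0$. For $g = f = 0$, $\Phi$ is not invariant. If a universal sentence fails for this interpretation, finitely many function values witness the failure. We can keep these values and change $g = f$ so that it vanishes at $0$ but on no interval $[0,T]$ with $T > 0$. Then $\Phi$ is invariant, and the sentence still fails.}
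\end{example}

\subsection{The number of instances}

\begin{theorem}\label{thm-lower}
For every odd $m \geq 3$ there is a shallow mode with $m$ forms which does not have the $k$-instance property for any $k < (m^2-1)/2$.
\end{theorem}
\Proof Let $m = 2h+1$. In Lemma~\ref{lem-simplex}, let $U_\nu$ have the coordinates $x_{\nu,1}, \dots, x_{\nu,h+1}$, and keep only the forms $s$ and $x_{\nu,i}$ with $i \leq h$. By that lemma and Theorem~\ref{thm-main}, this mode is shallow. Choose times
\[ 0 < p_h < \dots < p_0 < q_1 < \dots < q_h < T, \]
and put $I_{1,l} = [p_{l-1},q_l]$ and $I_{2,l} = [p_l,q_l]$ for $1 \leq l \leq h$. Choose a $\Delta$-path $x^*$ on $[0,T]$, linear between consecutive times, in which $x^*_{\nu,l+1}$ is constant on $I_{\nu,l}$ and all other rates are positive. We consider paths with the endpoints of $x^*$. For $\nu \in \{1,2\}$ and $1 \leq i \leq l \leq h$ we impose the {\em coordinate instances}
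\[ x_{\nu,i} \leq x^*_{\nu,i} \text{ at the left end of } I_{\nu,l}, \qquad x_{\nu,i} \geq x^*_{\nu,i} \text{ at the right end of } I_{\nu,l}. \]
There are $2h(h+1) = (m^2-1)/2$ of them. With $\sigma = s(x) - s(x^*)$, we also impose $\sigma(p_0) \geq 0$ and $\sigma(p_h) \leq -\varepsilon$ for a small $\varepsilon > 0$.

Under the coordinate instances, every coordinate in $U_\nu$ grows on $I_{\nu,l}$ at least as much as in $x^*$. So $\sigma$ is non-decreasing along the sequence $p_0, q_1, p_1, \dots, q_h, p_h$, and the whole set is unsatisfiable.

Now omit one coordinate instance, say for $x_{\nu_0,i_0}$ at the end $\theta$ of $I_{\nu_0,l_0}$. We show that the rest is satisfiable. Prescribe $\sigma = 0$ on the part of the sequence before the step across $I_{\nu_0,l_0}$, and $\sigma = -\varepsilon$ on the part after it. Then $\sigma$ has equal values at the two ends of every other $I_{\nu,l}$. We perturb $x^*$ at the times $p_l, q_l$ so that the total perturbation is $\sigma$ in $U_1$ and $-\sigma$ in $U_2$.

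For each $\nu$ and $l = h, \dots, 1$ in turn, add a constant to $x^*_{\nu,l+1}$ at all times in $I_{\nu,l}$, chosen so that the total is correct at both ends of $I_{\nu,l}$. Later choices do not affect these ends. For $I_{\nu_0,l_0}$, choose the constant to fit the end other than $\theta$, and correct the total at $\theta$ using $x_{\nu_0,i_0}$. The only times left are $p_h$ for $\nu = 1$ and $p_0$ for $\nu = 2$; there we correct the total using $x_{\nu,1}$.

No value which occurs in a remaining coordinate instance has changed. The perturbations have sum $0$, are of size $O(\varepsilon)$, and are constant wherever the corresponding coordinate of $x^*$ is constant. For small $\varepsilon$, linear interpolation therefore gives a $\Delta$-path which satisfies all remaining instances. Since every set of fewer than $(m^2-1)/2$ instances omits a coordinate instance, the theorem follows. \QED

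\section{Conclusions}\label{sec-concl}

We classified the modes with bounded rates in which the convexity assumption on two-sided functional bounds can be replaced by continuity. In shallow modes, quadratically many instances describe the flows exactly and weakest constraints can be constructed. In all other modes the flow relation can count the oscillations of the bounds, so no first-order formula describes it. For these modes, an exact first-order treatment needs some restriction on the shape of the bounds, such as the one in \cite{source}.

The classification does not cover unbounded sets of rates, forms with only one functional bound, or modes in which some bounds are required to be convex and others are arbitrary. The constructions of Section~\ref{sec-neg} use equations and a Lipschitz bound, so the dividing line may be different in these cases.

\end{document}
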